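# Competing with the best partition: a randomized algorithm for the project duration problem with few partially renewable resources and general temporal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
Branch-and-bound algorithms for partially renewable resources split the start time domains of the activities until a node can be discarded. Their performance depends heavily on the partitions they use. In this paper, we show that for a fixed number of resources, one randomized algorithm competes with all partitions at once. With high probability, it solves the project duration problem with minimum and maximum time lags in time polynomial in the binary input length and in the size of the smallest enumeration tree of the instance. The trees considered prove resource infeasibility by summing minimum consumptions. For trees that also use an upper bound on the project duration, the guarantee applies to the verification of optimality. The running time is in fact governed by a smaller quantity, the least number of resource conflicts that cover all schedules to be excluded. The algorithm uses overlapping subproblems, and we give instances with one resource on which it needs polynomial time, whereas every partition tree of the above kind has $2^{n^{\Omega(1)}}$ leaves for $n$ activities. The degree of the polynomial must grow with the number of resources unless the clique problem has a randomized fixed-parameter algorithm.

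**Keywords** Project scheduling · Branch and bound · Partially renewable resources · Minimum and maximum time lags · Randomized algorithms

## 1 Introduction

A partially renewable resource has one capacity for a whole set of time periods. Böttcher et al. (1999) brought this concept to project scheduling and gave a branch-and-bound algorithm for projects with precedence constraints. The extension to minimum and maximum time lags, denoted by RCPSP/max-π, is due to Watermeyer and Zimmermann (2020). Their procedure repeatedly lowers the admissible resource usage of single activities, which produces overlapping subproblems.

Watermeyer and Zimmermann (2022) removed this redundancy. They partition the start time domain of an activity by a binary search on its resource usage, and they obtain an enumeration tree of polynomial depth and much better computational results. Their experiments identify the decomposition strategy as the most influential component. They also point out that every partition leads to a correct algorithm, and that theirs is only the best one they know. This leaves open how close an algorithm can come, on each instance, to the best of all partitions.

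Related questions have been studied in proof complexity. For $n$ binary variables, if a search tree with $T$ leaves exists, then some search tree can be found in quasi-polynomial time $n^{\mathcal O(\log T)}$ (Ehrenfeucht and Haussler 1989; Beame and Pitassi 1996). Under a hypothesis from parameterized complexity, no polynomial bound is possible in general (Alekhnovich and Razborov 2008), and Gläser and Pfetsch (2024) obtained hardness results for branch-and-bound trees in integer programming. For general resolution, which underlies nogood learning, finding nearly shortest proofs is NP-hard (Atserias and Müller 2020). For a knapsack inequality, the numbers of maximal feasible and minimal infeasible vectors are polynomially related (Boros et al. 2002). That result counts all minimal resource conflicts, however, which can be exponentially more than a given project requires.

In this paper, we obtain a polynomial guarantee for every fixed number of resources. Let $L$ be the binary input length. Suppose that $\chi$ resource conflicts, belonging to $\mu$ resources, cover all time-feasible schedules that cannot be made feasible by starting activities earlier. Without knowing these conflicts, our algorithm solves the instance with high probability in time

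$$(1+\chi)^{\mu}\,L^{\mathcal O(\mu)}.$$

Every tree produced by the enumeration scheme of Watermeyer and Zimmermann (2022), under any partition, yields such a cover with at most one conflict per leaf. A cover can also be far smaller than every such tree. Thus, the algorithm is at most polynomially slower than the best partition, and it is sometimes superpolynomially faster. To our knowledge, no polynomial guarantee of either kind was known for the RCPSP/max-π.

The main ingredient is a random decomposition step. In expectation, it passes each exact allocation of a capacity to one descendant and each conflict to less than one. Balancing random losses by replication is an established idea (Aldous and Vazirani 1994; Karger and Stein 1996; Christiani and Pagh 2017). Our contribution is a rule that is balanced exactly at a binary encoded capacity, together with its use to bound the search by an unknown cover.

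The paper proceeds as follows. Section 2 defines the problem and conflict covers, which Sect. 3 illustrates. Section 4 develops the enumeration scheme, and Sect. 5 contains the solution procedure and the main theorem. Section 6 compares the procedure with branch-and-bound algorithms and examines its limits. Section 7 concludes.

## 2 Problem description

A project consists of activities $V=\{0,1,\dots,n+1\}$ with processing times $p_i\in\mathbb Z_{\ge0}$. Activities $0$ and $n+1$ mark its start and end and have processing time zero. Each arc $(i,j)\in E\subseteq V\times V$ carries a time lag $\delta_{ij}\in\mathbb Z$, and the time-feasible schedules form the set

$$\mathcal S_T:=\{S\in\mathbb Z_{\ge0}^{n+2}\mid S_0=0,\ S_j-S_i\ge\delta_{ij}\text{ for all }(i,j)\in E\}.$$

As usual, the time lags are assumed to imply $S_i+p_i\le S_{n+1}\le\bar d$ for a given horizon $\bar d$.

Each resource $k\in\mathcal R=\{1,\dots,m\}$ has a period set $\Pi_k\subseteq\{1,\dots,\bar d\}$ and a capacity $R_k\in\mathbb Z_{\ge0}$. If activity $i$ has demand $r^d_{ik}\in\mathbb Z_{\ge 0}$ and starts at time $t$, it consumes

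$$r^c_{ik}(t):=r^d_{ik}\cdot\big|\,]t,t+p_i]\cap\Pi_k\big|$$

units of resource $k$. A schedule $S\in\mathcal S_T$ is *feasible* if $\sum_{i=1}^n r^c_{ik}(S_i)\le R_k$ for all $k$. The RCPSP/max-π asks for a feasible schedule that minimizes $S_{n+1}$, or for the statement that the instance is unsolvable.

All numbers are encoded in binary, and each $\Pi_k$ is given as a list of intervals. We assume $n,m\ge1$ and denote the input length by $L$, so that $n,m\le L$ and $R_k,\bar d<2^L$. Vectors are compared componentwise. Drawing a uniformly distributed integer from a given range counts as one operation.

A *start time restriction* $W=(W_i)_{i\in V}$ consists of sets $W_i\subseteq\{0,\dots,\bar d\}$ and defines the relaxation

$$\mathcal S_T(W):=\{S\in\mathcal S_T\mid S_i\in W_i\text{ for all }i\in V\}.$$

If this set is nonempty, it has a unique minimal point. Emptiness can be decided in time $\mathcal O(|V||E|(\mathcal B+1))$, where $\mathcal B$ is the total number of gaps in the sets $W_i$ (Watermeyer and Zimmermann 2020).

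We only need restrictions given by upper bounds on start times and on consumptions. The function $r^c_{ik}$ is piecewise linear, with a number of pieces that is linear in the number of intervals of $\Pi_k$. Hence these restrictions have polynomially many gaps, and each of our relaxations can be built and solved in time $L^{\mathcal O(1)}$.

**Definition 1** A *conflict* is a pair $(k,a)$ with $k\in\mathcal R$, $a\in\mathbb Z^n_{\ge0}$, and $\sum_i a_i>R_k$. It *covers* a schedule $S$ if $r^c_{ik}(S_i)\ge a_i$ for $i=1,\dots,n$. A time-feasible schedule $S$ is *premature* if there is no feasible schedule $S'\le S$. A *conflict cover* is a set of conflicts such that every premature schedule is covered by one of them.

Premature schedules are infeasible, so a conflict cover always exists. Every time-feasible schedule that is shorter than the optimum is premature. In an unsolvable instance, all time-feasible schedules are premature. Note that Definition 1 does not require a short proof of the covering property.

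## 3 Numerical example

Consider two activities with $p_1=p_2=2$, time lags $S_1\le S_2\le S_1+1$, and horizon $\bar d=7$. There is one resource, with $\Pi_1=\{1,2,3,4\}$, $R_1=2$, and unit demands. An activity consumes two units if it starts by time 2, one unit if it starts at time 3, and nothing otherwise.

The schedule $(0,3,3,5)$ is optimal and has consumption vector $u=(1,1)$. The premature schedules are exactly those with $S_1\le2$. They all satisfy $S_2\le3$, so the single conflict with $a=(2,1)$ covers them.

Suppose that the consumptions of the two activities are bounded by $\theta=(2,2)$. These bounds exceed the capacity by two units in total. We create one descendant per activity and lower the bound of that activity by one or two units, with equal probability. The first descendant is $(1,2)$ or $(0,2)$, and the second is $(2,1)$ or $(2,0)$.

The expected number of descendants that admit $u$ is $\frac12+\frac12=1$. For the conflict $a$, it is $0+\frac12$. This balance holds in general and is the basis of our approach.

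## 4 Enumeration scheme

For each resource $k$, we generate trees whose nodes are labeled by vectors $\theta\in\mathbb Z^n_{\ge0}$ of upper bounds on the consumptions. Different nodes may have the same label and are then counted separately. The *surplus* of a node is

$$g(\theta):=\sum_{i=1}^n\theta_i-R_k,$$

and a node with surplus zero is called *terminal*. Algorithm 1 describes the construction, where $e_i$ is the $i$th unit vector. The surplus stays nonnegative and decreases in every step, so the tree is finite.

**Algorithm 1: Enumeration scheme for resource k**

```
1  Create the root θ := (R_k, ..., R_k)
2  for each created node θ with g(θ) > 0 do
3      for i = 1, ..., n do
4          Draw s_i from {1, ..., g(θ)}, uniformly and independently
5          if s_i ≤ θ_i then create the child θ − s_i·e_i
```

Set

$$D:=1+nL\qquad\text{and}\qquad\rho:=(n+2)LD,$$

and let $F_k$ be a forest of $\rho$ independent trees generated by Algorithm 1. The forests are never built in full. The children of a node are drawn when they are first needed and are stored for later visits.

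We call the forests *complete* if, for every $k$ and every $u\in\mathbb Z^n_{\ge0}$ with $\sum_i u_i\le R_k$, the forest $F_k$ has a terminal node $\theta\ge u$. Given a set $\mathcal C$ of conflicts, a node $\theta$ of $F_k$ is *critical* if $\theta\ge a$ for some $(k,a)\in\mathcal C$. We write $N(\mathcal C)$ for the number of critical nodes in all forests. A terminal node is never critical, because its components sum to $R_k$.

Theorem 1 states the two properties that the solution procedure needs. Both follow from Lemma 1, which concerns a single tree.

**Theorem 1** *The forests are complete with probability at least $1-2^{-L}$. For every fixed set $\mathcal C$ of conflicts, $\mathbb E[N(\mathcal C)]\le\rho D|\mathcal C|$.*

*Proof* For completeness, it suffices to consider vectors $u$ with $\sum_i u_i=R_k$, since any smaller vector can be increased to such a vector. There are at most $2^{nL}$ of them per resource. By Lemma 1(b), a given one is missing from all trees of $F_k$ with probability at most

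$$(1-1/D)^\rho\le 2^{-(n+2)L}.$$

Hence the forests are incomplete with probability at most $m2^{-2L}\le2^{-L}$. The second statement follows by summing Lemma 1(a) over all conflicts and the $\rho$ trees of their resources. □

**Lemma 1** *Consider one tree generated by Algorithm 1 for resource $k$, and let $a\in\mathbb Z^n_{\ge0}$.*

*(a) If $\sum_i a_i\ge R_k$, the expected number of nodes $\theta\ge a$ is at most $D$.*

*(b) If $\sum_i a_i=R_k$, the tree contains a node labeled $a$ with probability at least $1/D$.*

*Proof* Let $H(h):=\sum_{j=1}^h1/j$, with $H(0)=0$. For $v\in\mathbb Z^n_{\ge0}$, put $|v|:=\sum_i v_i$ and

$$\varphi(v):=1+\sum_{i=1}^n H(v_i).$$

The identity $\sum_{j=0}^{h-1}H(j)=hH(h)-h$ gives $\sum_{s=1}^{v_i}\varphi(v-se_i)=v_i(\varphi(v)-1)$ for each $i$. Summing over $i$, we obtain for $v\ne0$

$$\varphi(v)=1+\frac1{|v|}\sum_{i=1}^n\sum_{s=1}^{v_i}\varphi(v-se_i).\tag{1}$$

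Moreover, $H(R_k)\le H(2^L-1)\le L$. Thus $\varphi(v)\le D$ whenever all $v_i\le R_k$.

(a) Labels decrease along each path. If the root does not satisfy $\theta\ge a$, then no node does. Otherwise, consider a node $\theta=a+v$ with $v\ge0$. Let $f(v)$ be the expected number of nodes $\theta'\ge a$ in its subtree, including $\theta$ itself. Clearly, $f(0)=1$.

For $v\neq0$, the assumption on $a$ gives $g(\theta)\ge|v|>0$. The $i$th child exists and is at least $a$ exactly if $s_i\le v_i$. Therefore,

$$f(v)=1+\frac1{g(\theta)}\sum_{i=1}^n\sum_{s=1}^{v_i}f(v-se_i).$$

By (1) and induction on $|v|$, we get $f(v)\le\varphi(v)$. Applying this to the root proves (a).

(b) Now the root is at least $a$, and every node $\theta=a+v$ has surplus exactly $|v|$. Let $Z_v$ be the number of nodes labeled $a$ in the subtree of such a node, where $v\ge0$. Then $Z_0=1$, and for $v\ne0$,

$$\mathbb E[Z_v]=\frac1{|v|}\sum_{i=1}^n\sum_{s=1}^{v_i}\mathbb E[Z_{v-se_i}].$$

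Induction yields $\mathbb E[Z_v]=1$.

For $v\neq 0$, the variable $Z_v$ is the sum of the independent contributions of the $n$ possible children. In the expansion of $\mathbb E[Z_v^2]$, the mixed terms therefore sum to at most $\mathbb E[Z_v]^2=1$. Hence

$$\mathbb E[Z_v^2]\le1+\frac1{|v|}\sum_{i=1}^n\sum_{s=1}^{v_i}\mathbb E[Z_{v-se_i}^2],$$

and (1) implies $\mathbb E[Z_v^2]\le\varphi(v)$. At the root, the Cauchy–Schwarz inequality gives

$$\Pr[Z_v>0]\ge\frac{\mathbb E[Z_v]^2}{\mathbb E[Z_v^2]}\ge\frac1D.\qquad\square$$

A single tree may thus lose feasible schedules. In return, each conflict survives in only a few nodes on average, even though the whole tree may be exponentially large.

## 5 Solution procedure

For one resource and an unsolvable instance, Theorem 1 can be used directly. We traverse the forest and discard every node whose relaxation is empty. Each remaining node admits a schedule that is covered by a conflict of the cover, so the node is critical. By Theorem 1, there are few such nodes.

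With several resources, the relaxation of a noncritical node may be nonempty because of conflicts on other resources. Since the cover is unknown, we cannot tell which resource should be decomposed. Algorithm 2 therefore first tries, with limited effort, to discard a node by means of the remaining resources. The node is decomposed only if this attempt fails.

The arguments of Algorithm 2 are a start time restriction $W$, a set $K\subseteq\mathcal R$, and a limit $B\in\mathbb Z_{\ge0}$. The answer *closed* claims that $\mathcal S_T(W)$ contains no feasible schedule. The answer *open* makes no claim.

**Algorithm 2: Search(W, K, B)**

```
1  if K = ∅ then
2      if S_T(W) = ∅ then return closed else return open
3  k := min K;  Ω := set of roots of F_k;  c := 0
4  while Ω ≠ ∅ do
5      Remove a node θ from Ω and set W' := W
6      W'_i := {t ∈ W_i | r^c_ik(t) ≤ θ_i} for i = 1, ..., n
7      if Search(W', K \ {k}, B) = open then
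8          c := c + 1
9          if θ is terminal or c > B then return open
10         Add the children of θ to Ω
11 return closed
```

As neither the right set $K$ nor the right limit $B$ is known, we try all choices that fit a budget $\tau$. For a vector $U$ of latest start times, the procedure $\mathrm{Test}(U,\tau)$ sets $W_i:=\{0,\dots,U_i\}$ for all $i\in V$. It calls $\mathrm{Search}(W,K,B)$ for every nonempty $K\subseteq\mathcal R$ with $(m\rho)^{|K|}\le\tau$, using the greatest integer $B$ such that

$$\big(m(\rho+nB)\big)^{|K|}\le\tau.$$

The test returns *closed* if at least one call does, and *open* otherwise.

Algorithm 3 uses this test to lower the latest start times by binary search, beginning with the end of the project. If the resulting vector is not a feasible schedule, the budget is doubled. The same forests are used throughout.

**Algorithm 3: Solution procedure**

```
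Input: Instance of the RCPSP/max-π

1  for τ = 1, 2, 4, ... do
2      U := (0, d̄, ..., d̄)
3      if Test(U, τ) = closed then return "unsolvable"
4      for i = n+1, n, ..., 1 do
5          l := −1
6          while U_i − l > 1 do
7              U' := U;  U'_i := ⌊(l + U_i)/2⌋
8              if Test(U', τ) = closed then l := U'_i else U := U'
9      if U is a feasible schedule then return U
```

Our main result is Theorem 2. The properties of Algorithm 2 used in its proof are established in Lemma 2.

**Theorem 2** *Algorithm 3 returns a wrong answer with probability at most $2^{-L}$. Suppose that the instance has a conflict cover with $\chi$ conflicts, which belong to at most $\mu$ resources, where $1\le\mu\le m$. Then, for every $\eta\in\,]0,1[$, with probability at least $1-\eta-2^{-L}$, Algorithm 3 returns an optimal schedule or correctly reports unsolvability within*

$$(1+\chi/\eta)^{\mu}\,L^{\mathcal O(\mu)}$$

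*operations. The algorithm is given neither the cover nor $\chi$, $\mu$, or $\eta$.*

*Proof* Assume that the forests are complete, which fails with probability at most $2^{-L}$. By Lemma 2(b), a test then returns *closed* only if there is no feasible schedule $S\le U$. In particular, an answer given in line 3 is correct.

If line 9 returns $U$, then $U$ is feasible. In addition, either $U_{n+1}=0$, or the test was closed for $(0,\bar d,\dots,\bar d,U_{n+1}-1)$. In both cases $U$ is optimal. This proves the first statement.

Let $\mathcal C$ be the given cover, and let $K$ be a set of $\mu$ resources containing those of $\mathcal C$. Consider an iteration with

$$\tau\ge\tau^*:=\big(m(\rho+nN(\mathcal C))\big)^\mu.$$

Each test in this iteration calls Search for the set $K$ with a limit $B\ge N(\mathcal C)$. If there is no feasible schedule $S\le U$, then all time-feasible schedules $S\le U$ are premature. They are thus covered by $\mathcal C$, and the test is closed by Lemma 2(c). Hence, in this iteration, a test is open exactly if a feasible schedule $S\le U$ exists.

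If the instance is unsolvable, the algorithm now stops in line 3. Otherwise, a feasible schedule $S\le U$ still exists when line 9 is reached. Suppose that $S_i<U_i$ for some $i$. The binary search for activity $i$ then found a closed vector whose $i$th component is $U_i-1$ and whose other components are at least those of the final vector $U$. That vector is at least $S$, which is a contradiction. So $U=S$, and the algorithm stops in line 9.

It remains to count operations. There are at most $m^j$ sets $K$ of size $j$, and by Lemma 2(a), each of them causes at most $\tau/m^j$ relaxations to be solved. A test thus takes $\tau L^{\mathcal O(1)}$ operations. Each iteration performs $\mathcal O(nL)$ tests. Since $\tau$ doubles, the total effort is $\tau^*L^{\mathcal O(1)}$.

By Theorem 1 and Markov's inequality, $N(\mathcal C)\le\rho D\chi/\eta$ holds with probability at least $1-\eta$. As $m$, $n$, $\rho$, and $D$ are polynomially bounded in $L$, the stated bound follows. □

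**Lemma 2** *The call $\mathrm{Search}(W,K,B)$ has the following properties.*

*(a) It makes at most $(\rho+nB)^j$ recursive calls at depth $j$. In particular, it solves at most $(\rho+nB)^{|K|}$ relaxations.*

*(b) If the forests are complete and $\mathcal S_T(W)$ contains a feasible schedule, it returns open.*

*(c) If $B\ge N(\mathcal C)$ and every schedule in $\mathcal S_T(W)$ is covered by some $(k,a)\in\mathcal C$ with $k\in K$, it returns closed.*

*Proof* A call examines at most $\rho$ roots and the children of at most $B$ nodes, which proves (a). We show (b) and (c) by induction on $|K|$. For $K=\emptyset$, both follow from line 2, because the assumption of (c) then means $\mathcal S_T(W)=\emptyset$. Now let $k=\min K$.

(b) Let $S\in\mathcal S_T(W)$ be feasible. By completeness, $F_k$ has a terminal node $\theta$ with $\theta_i\ge r^c_{ik}(S_i)$ for all $i$. For this node and all its ancestors, $S$ belongs to $\mathcal S_T(W')$. By induction, the recursive call is open at each of them. Thus the search either exceeds the limit $B$ or reaches a terminal node whose recursive call is open. In both cases, it returns open.

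(c) Let $\theta$ be a noncritical node of $F_k$. If a conflict $(k,a)\in\mathcal C$ covered a schedule $S\in\mathcal S_T(W')$, we would have $a_i\le r^c_{ik}(S_i)\le\theta_i$ for all $i$, and $\theta$ would be critical. So all schedules in $\mathcal S_T(W')$ are covered by conflicts of resources in $K\setminus\{k\}$. By induction, the recursive call is closed.

Consequently, line 8 is reached only for critical nodes. There are at most $B$ of them, and none is terminal. The search therefore ends in line 11. □

## 6 Performance analysis

In this section, we relate Theorem 2 to the size of enumeration trees. We then examine the dependence on the number of resources and consider other problems to which the method applies.

### 6.1 Comparison with branch-and-bound procedures

A *partition tree* is a finite binary tree of start time restrictions whose root satisfies $\mathcal S_T(W)=\mathcal S_T$. At each inner node, one set $W_i$ is split into two arbitrary parts. Each leaf $W$ satisfies one of the following conditions.

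(L1) $\mathcal S_T(W)=\emptyset$.

(L2) The minimal point of $\mathcal S_T(W)$ is feasible.

(L3) $\mathcal S_T(W)\neq\emptyset$ and $\sum_{i=1}^n\min\{r^c_{ik}(S_i)\mid S\in\mathcal S_T(W)\}>R_k$ for some resource $k$.

For a solvable instance with shortest project duration $d^*$, a *bounded partition tree* may also have leaves of a fourth kind.

(L4) $S_{n+1}\ge d^*$ for all $S\in\mathcal S_T(W)$.

The enumeration scheme of Watermeyer and Zimmermann (2022) generates a partition tree for every choice of partitions. Their branch-and-bound algorithm corresponds to a bounded partition tree. In particular, when one of their consistency tests removes a start time $t$ from $W_i$, this amounts to splitting off $\{t\}$ as a leaf.

#### 6.1.1 Arbitrary partitions

The following consequence of Theorem 2 holds however hard the partitions are to find or to describe.

**Corollary 1** *Let $\eta\in\,]0,1[$. If an instance has a partition tree with $T$ leaves, Algorithm 3 solves it within $(1+T/\eta)^mL^{\mathcal O(m)}$ operations with probability at least $1-\eta-2^{-L}$. If it has a bounded partition tree with $T$ leaves and $d^*\ge1$, then the instance with horizon $d^*-1$ is shown to be unsolvable with the same guarantee, where $L$ is the length of that instance.*

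*Proof* The minima in (L3) form a conflict that covers every schedule of the leaf. A premature schedule belongs to some leaf, and this leaf cannot satisfy (L1) or (L2). Hence a partition tree yields a conflict cover with at most $T$ conflicts.

In a bounded partition tree, a schedule with $S_{n+1}<d^*$ cannot belong to a leaf of type (L1), (L2), or (L4). So the conflicts of the remaining leaves form a cover for horizon $d^*-1$. Theorem 2 applies in both cases. □

The second statement concerns the verification of optimality, and it cannot be expected to extend to finding the schedule. If a time lag fixes $S_{n+1}=\bar d$, the root of a solvable instance already satisfies (L4). Yet finding a feasible schedule is NP-hard for two resources, because unit processing times, $\bar d=2$, $\Pi_1=\{1\}$, and $\Pi_2=\{2\}$ encode the number partitioning problem.

The argument does not depend on the tree structure. Consider a solver with nogood learning (cf. Schutt et al. 2013) that uses the capacities only through sums of minimum consumptions. Each such use is justified by one conflict, and all learned nogoods follow from these conflicts and the time lags. If the solver proves unsolvability, its conflicts therefore form a cover. For fixed $m$, Algorithm 3 then runs in time polynomial in $L$ and in the length of the best possible run of that solver.

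#### 6.1.2 Instances on which every partition fails

The converse of Corollary 1 is false. The lower bound below uses an adversary argument in the manner of Pudlák and Impagliazzo (2000).

**Theorem 3** *For infinitely many $n$, there is an unsolvable instance with one resource, unit processing times for activities $1,\dots,n$, and $\bar d=3$ that has a conflict cover with at most $n$ conflicts, while every partition tree has $2^{\Omega((n/\log n)^{1/6})}$ leaves.*

*Proof* Let $Q\ge2$ be an integer and $G:=\lfloor2Q\ln Q\rfloor+1$. There are numbers $\sigma_{jh}\in\mathbb Z_Q$ for $j,h=1,\dots,G$ such that

$$\text{for all }\alpha,\beta\in\mathbb Z_Q^G,\text{ there are }j,h\text{ with }\beta_h=\alpha_j+\sigma_{jh}.\tag{2}$$

Indeed, independent uniform numbers violate (2) with probability at most $Q^{2G}(1-1/Q)^{G^2}<1$.

*The instance.* We introduce layers of *switch activities*

$$X_j=\{x_{j\alpha}\mid\alpha\in\mathbb Z_Q\}\quad\text{and}\quad Y_h=\{y_{h\beta}\mid\beta\in\mathbb Z_Q\}\qquad(j,h=1,\dots,G).$$

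Time lags to the project start restrict their start times to $\{0,1\}$. Two further layers $X_0$ and $Y_0$ each contain a single switch, fixed at time 1 and time 0, respectively. For all $j,h\ge1$ and $\alpha\in\mathbb Z_Q$, we require

$$S_{y_{h,\alpha+\sigma_{jh}}}\ge S_{x_{j\alpha}}.\tag{3}$$

For each pair $e=(u,v)$ in a set $X_{j-1}\times X_j$ or $Y_h\times Y_{h-1}$, we add a *link activity* with

$$S_u\le S_e\le S_v+1.$$

The resource has $\Pi_1=\{2\}$ and $R_1=Q-1$. Links have demand one and switches have demand zero. So a unit is consumed exactly when a link starts at time 1. The number of activities is $n=\Theta(Q^3\log Q)$.

*The cover.* For each $u\in X_0\cup\dots\cup X_{G-1}$, take the conflict formed by the $Q$ links leaving $u$. For each $v\in Y_0\cup\dots\cup Y_{G-1}$, take the conflict formed by the $Q$ links entering $v$. These are at most $2GQ\le n$ conflicts.

Suppose that a time-feasible schedule is covered by none of them. If $u\in X_{j-1}$ starts at time 1, some link $e=(u,v)$ has $S_e\ne1$. Then $S_e=2$ and thus $S_v=1$. Starting from $X_0$, we find a switch with start time 1 in every layer $X_j$. Symmetrically, every layer $Y_h$ has a switch with start time 0. By (2), two of these switches violate (3). Hence the conflicts cover $\mathcal S_T$, and the instance is unsolvable.

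*The lower bound.* Every assignment of start times to the switches that satisfies (3) extends to a time-feasible *standard schedule*. To obtain it, set $S_{n+1}=3$, and for each link $e=(u,v)$ set $S_e=0$ if $S_u=0$ and $S_e=1+S_v$ if $S_u=1$. In a standard schedule, each start time is determined by at most two switches.

Consider a partition tree with $T$ leaves. We walk down from its root and maintain a set $A$ of fixed start times of switches, which is initially empty. Let $\Sigma(A)$ be the set of standard schedules that comply with $A$. We preserve the invariant $\emptyset\ne\Sigma(A)\subseteq\mathcal S_T(W)$.

At a node that splits $W_i$, consider a child with at most half of the node's leaves. If some $S\in\Sigma(A)$ belongs to this child, we fix at most two switches as in $S$, so that $S_i$ is determined, and move to this child. Otherwise, we move to the other child, which contains all of $\Sigma(A)$. We reach a leaf with $r:=|A|\le2\log_2T$.

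This leaf must satisfy (L3). Hence at least $Q$ links $(u,v)$ have $S_u=1$ and $S_v=0$ throughout $\Sigma(A)$. We now bound the number of such links.

The conditions (3) lead only from $X$-layers to $Y$-layers. Therefore, a switch in an $X$-layer equals 1 throughout $\Sigma(A)$ only if it belongs to $X_0$ or is fixed in $A$. This leaves at most $r+1$ choices for $u$. A switch in $X_j$ equals 0 throughout $\Sigma(A)$ only if it is fixed in $A$ or is tied by (3) to a switch fixed at 0. Each element of $A$ accounts for at most one such switch per layer, which leaves at most $r$ choices for $v$.

Thus at most $r(r+1)$ of the links lie between $X$-layers. By symmetry, the same bound holds for the $Y$-layers. It follows that $2r(r+1)\ge Q$, and so $T\ge2^{r/2}=2^{\Omega(\sqrt Q)}$. □

By Theorem 2, Algorithm 3 solves these instances in polynomial time with high probability. All domains have at most four elements, so the consistency tests mentioned above save at most a polynomial factor in the number of nodes. Theorem 3 compares enumeration schemes only. Since its instances have a single resource, they can also be solved by a minimum cut computation (cf. Möhring et al. 2001).

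### 6.2 Number of resources

The exponent in Theorem 2 grows with the number of resources. The next result gives evidence that this is unavoidable, since the clique problem is W[1]-complete (Downey and Fellows 1995).

**Theorem 4** *Let $\chi$ denote the size of a smallest conflict cover. Suppose that a randomized algorithm with bounded error decides the solvability of the RCPSP/max-π in time $f(m)\,((1+\chi)L)^{\mathcal O(1)}$ for a computable function $f$. Then the clique problem, parameterized by the clique size, has a randomized fixed-parameter algorithm.*

*Proof* Consider a graph with vertices $1,\dots,q$ and at least one edge, and let $\kappa$ with $3\le\kappa\le q$ be the clique size. For each pair $\alpha<\beta$ in $\{1,\dots,\kappa\}$, create an activity with processing time $q$. Time lags confine it to its own block of periods.

The block has one slot of $q$ consecutive periods for each ordered pair $(z_\alpha,z_\beta)$ of adjacent vertices. The slots are separated by single periods. These periods belong to a resource of capacity zero that all activities demand. Each activity must therefore fill one slot, and it thereby proposes vertices for the positions $\alpha$ and $\beta$ of the clique.

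For each position, list the activities that propose a vertex for it. Let $z$ and $z'$ be the proposals of two consecutive activities in this list. We enforce $z=z'$ by

$$z+(q-z')\le q\qquad\text{and}\qquad z'+(q-z)\le q.$$

Each inequality is a resource with unit demands by these two activities only. Its period set contains the appropriate number of periods from each slot of their blocks.

The instance has polynomial size and $m\le2\kappa^2$ resources. It is solvable exactly if the graph has a clique of size $\kappa$. All violations of a resource with two activities are covered by the $q+2$ conflicts whose two components sum to $q+1$. The resource of capacity zero needs one conflict per activity. Hence $\chi$ is polynomially bounded, and the claim follows. □

### 6.3 Outlook

Theorem 1 and Lemma 2 use the time lags only through the test whether a relaxation is empty. They therefore apply to other problems with a few complicating constraints.

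Let $X\subseteq\{0,1\}^n$ be a set for which one can decide in polynomial time whether a partial assignment extends to a point of $X$. Examples are the solutions of a Horn formula, the solutions of linear equations modulo two, and the perfect matchings of a graph. Add $m$ linear inequalities with binary encoded integer coefficients. We call a clause an *explanation* if it is implied on $\{0,1\}^n$ by one of these inequalities.

**Corollary 2** *For such systems, there is a randomized algorithm that declares a solvable system unsolvable with probability at most $2^{-L}$. If there are $\chi$ explanations that no point of $X$ satisfies simultaneously, it reports unsolvability within $(1+\chi/\eta)^mL^{\mathcal O(m)}$ operations with probability at least $1-\eta$.*

*Proof* After adding constants to both sides, each inequality reads $\sum_i c_{ik}(x_i)\le R_k$ with $c_{ik}(0),c_{ik}(1)\in\mathbb Z_{\ge0}$. If some $R_k$ is negative, the system is trivially unsolvable. Otherwise, upper bounds on the terms $c_{ik}(x_i)$ restrict single variables, so all relaxations can be solved in polynomial time.

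The points that falsify an explanation form a subcube on which one inequality is always violated. The minima of its terms over this subcube form a conflict that covers the subcube. We run the test of Sect. 5 on the unrestricted domains for $\tau=1,2,4,\dots$ until it is closed. The bounds follow from Theorem 1 and Lemma 2, as in the proof of Theorem 2. □

## 7 Conclusions

We have studied how closely one algorithm can approach the best partition for the RCPSP/max-π. For a fixed number of resources, a randomized procedure comes within a polynomial of the smallest partition tree on every instance. It verifies optimality within a polynomial of the smallest bounded partition tree. Both results hold for binary encoded data and follow from a bound in terms of conflict covers. We have also shown that avoiding redundancy can be costly, since on some instances overlapping subproblems lead to polynomial running time although all partition trees are superpolynomially large.

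The results are theoretical, and we have not tested the procedure computationally. Its bound is meaningful only when few resources occur in a good conflict cover, and it does not output a deterministic proof of optimality. Two questions seem most important for further research. The first is whether Algorithm 1 can be derandomized with a polynomial loss. The second is whether a similar guarantee is possible against trees whose leaves are discarded by linear programming bounds, which our comparison does not include.

## References

Aldous D, Vazirani U (1994) "Go with the winners" algorithms. In: Proceedings of the 35th IEEE symposium on foundations of computer science, pp 492–501

Alekhnovich M, Razborov AA (2008) Resolution is not automatizable unless W[P] is tractable. SIAM J Comput 38(4):1347–1363

Atserias A, Müller M (2020) Automating resolution is NP-hard. J ACM 67(5):31

Beame P, Pitassi T (1996) Simplified and improved resolution lower bounds. In: Proceedings of the 37th IEEE symposium on foundations of computer science, pp 274–282

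Boros E, Elbassioni K, Gurvich V, Khachiyan L, Makino K (2002) Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities. SIAM J Comput 31(5):1624–1643

Böttcher J, Drexl A, Kolisch R, Salewski F (1999) Project scheduling under partially renewable resource constraints. Manag Sci 45(4):543–559

Christiani T, Pagh R (2017) Set similarity search beyond MinHash. In: Proceedings of the 49th ACM symposium on theory of computing, pp 1094–1107

Downey RG, Fellows MR (1995) Fixed-parameter tractability and completeness II: on completeness for W[1]. Theor Comput Sci 141:109–131

Ehrenfeucht A, Haussler D (1989) Learning decision trees from random examples. Inf Comput 82(3):231–246

Gläser M, Pfetsch ME (2024) On computing small variable disjunction branch-and-bound trees. Math Program 206:145–173

Karger DR, Stein C (1996) A new approach to the minimum cut problem. J ACM 43(4):601–640

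Möhring RH, Schulz AS, Stork F, Uetz M (2001) On project scheduling with irregular starting time costs. Oper Res Lett 28(4):149–154

Pudlák P, Impagliazzo R (2000) A lower bound for DLL algorithms for k-SAT. In: Proceedings of the 11th ACM-SIAM symposium on discrete algorithms, pp 128–136

Schutt A, Feydy T, Stuckey PJ, Wallace MG (2013) Solving RCPSP/max by lazy clause generation. J Sched 16(3):273–289

Watermeyer K, Zimmermann J (2020) A branch-and-bound procedure for the resource-constrained project scheduling problem with partially renewable resources and general temporal constraints. OR Spectr 42(2):427–460

Watermeyer K, Zimmermann J (2022) A partition-based branch-and-bound algorithm for the project duration problem with partially renewable resources and general temporal constraints. OR Spectr 44:575–602
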